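# Random Per-Action Penalties Match Ellipsoidal Pessimism, up to a Constant, on Every Comparison Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise preferences determine a reward up to an ellipsoid shaped by the Laplacian of the comparison graph. Robust DPO replaces this ellipsoid by one penalty per response. Pessimism then becomes a reweighting of the DPO policy, but the guarantee depends on the worst-covered response. We show that the replacement need cost only a universal constant, provided the penalty is random and is redrawn for each generation. Our penalty comes from one random walk on the graph and uses no labels. On every finite weighted graph, for every full-support reference policy and every temperature, it is equivalent up to constants to regularizing by the effective resistance between the policy and the reference. Deterministic label-free penalties cannot achieve this. At positive temperature we also prove a converse: up to constants, Laplacian ellipsoids are the only ones for which label-free reweighting has such a guarantee. For a finite, bounded, realizable reward class $\mathcal F$, $n$ Bradley–Terry comparisons, and local sampling access to the graph, reweighted DPO competes with every policy of average resistance at most $C$ at rate $\sqrt{C\log|\mathcal F|/n}$. No spectral gap, connectivity, or bound on the number of responses is needed.

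## 1 Introduction

Direct Preference Optimization (DPO) (Rafailov et al., 2023) fits a policy to offline comparisons. Where the comparisons are scarce, the policy can exploit errors in its own implicit reward. The standard remedy is to optimize against the worst reward in a confidence set. For pairwise data, this set is an ellipsoid given by the Laplacian $L$ of the comparison graph (Shah et al., 2016; Zhu et al., 2023). It couples all responses to a prompt, so it is hard to use when the responses cannot be listed.

*Robust Direct Preference Optimization is Effective in Offline Learning* (Anonymous, n.d.) proposes a shortcut, called rDPO. It encloses the ellipsoid in a box with half-widths $\kappa(a)\propto (L^\dagger_{aa})^{1/2}$ and multiplies the DPO policy by $e^{-\kappa(a)/\beta}$. This needs no retraining, and the penalty needs no labels. Two difficulties remain. The guarantee depends on $\max_a\kappa(a)$, so one poorly covered response makes it vacuous. Also, $L^\dagger$ is unavailable for language models, where that work turns to heuristic proxies.

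Can a label-free, per-action reweighting be as good as the full ellipsoid, and can it be carried out without forming the graph?

**Our approach.** We run a random walk on the comparison graph, starting from the reference policy, and penalize responses that the walk reaches late or seldom. At zero temperature the penalty is proportional to the hitting time. We prove the following for finite action spaces and full-support reference policies.

- **Equivalence.** The random penalty is equivalent, up to universal constants, to regularization by effective resistance (Theorem 1). Its suboptimality depends on the resistance of the comparator alone (Theorem 2). It reproduces ellipsoidal pessimism up to a factor 16 in the radius (Corollary 3).
- **Characterization.** Randomness is necessary (Proposition 5). At positive temperature, the best guarantee of any label-free reweighting, for any ellipsoid, equals up to constants the spectral distortion between that ellipsoid and the nearest Laplacian (Theorem 6).
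- **Implicit graphs.** Under realizability and local sampling access, the method has a prompt-by-prompt guarantee with general finite reward classes. Its number of reward evaluations does not depend on the size of the graph (Theorem 9).

Section 5 shows that, at zero temperature, the rate of the prompt-by-prompt guarantee is optimal on every graph for large samples. It also shows that the dataset alone does not suffice to attain it.

## 2 Related Work

**Pessimism in offline preference learning.** Pointwise penalties are standard in offline reinforcement learning (Jin et al., 2021), and they can be weaker than joint confidence sets in linear models (Li et al., 2022). Zhu et al. (2023) and Zhan et al. (2024) obtain single-policy guarantees, averaged over prompts, by solving a max–min problem. Liu et al. (2024) reduce such a problem to a single loss under additional conditions on the reward class. Barla et al. (2026) use ensembles, need no knowledge of the data distribution, and prove tabular guarantees. Entrywise bounds on general graphs (Yang and Ma, 2026) can shrink the rDPO box, but Proposition 5 applies to every deterministic box.

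**Pessimism by sampling.** The closest algorithms are $\chi$PO (Huang et al., 2025a) and InferenceTimePessimism (Huang et al., 2025b), which regularize by the $\chi^2$-divergence. Their setting corresponds to the complete graph produced by drawing both responses independently from the reference policy. Theorem 2 gives a bound of the same form there, and it holds on every other graph. On the complete graph, our sampler is a discounted relative of soft best-of-$N$ (Verdun et al., 2025) and of the Poisson functional representation (Li and El Gamal, 2018). Random walks on comparison graphs have also been used for estimation and debiasing (Negahban et al., 2017; Zhang et al., 2025).

**Random utilities and reversible chains.** Every random perturbation induces a convex regularizer, but not every regularizer arises this way (Hofbauer and Sandholm, 2002; Abernethy et al., 2014). Our converse uses the classical sign pattern of substitution effects in random utility models (McFadden, 1981).

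The mean hitting time of a set from stationarity has a variational formula in terms of the Dirichlet form (Aldous and Fill, 2002). Robertson et al. (2024) study resistance between distributions and its relation to the stopping rules of Lovász and Winkler (1995). One half of Theorem 1 is akin to the maximal inequality of Kipnis and Varadhan (1986) and the capacitary inequality of Maz'ya (2011). Pairing a chain with its time reversal is an idea familiar from Lyons and Zheng (1988). To our knowledge, the two-sided equivalence and the differential inequality behind it are new.

## 3 Preliminaries

### 3.1 Setup and Notations

Until Section 4.4 we fix one prompt. The action set $\mathcal A$ is finite, with $A$ elements. We write $m=\pi_{\rm ref}$ and assume $m(a)>0$ for every $a$.

A comparison graph has arbitrary weights $c_{ab}=c_{ba}\ge0$ and may be disconnected. Its Laplacian and energy are

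$$L=\sum_{a<b}c_{ab}(\delta_a-\delta_b)(\delta_a-\delta_b)^\top,\qquad \mathcal E(h)=h^\top Lh .$$

The **resistance** of a policy $\pi\in\Delta(\mathcal A)$ is

$$R(\pi)=\sup_h\{2\langle\pi-m,h\rangle-\mathcal E(h)\}.$$

It equals $(\pi-m)^\top L^\dagger(\pi-m)$ if $\pi-m$ is in the range of $L$, and is infinite otherwise. It is closed and convex. Whenever it is finite,

$$|\langle\pi-m,h\rangle|\le\sqrt{R(\pi)\,\mathcal E(h)}.\tag{1}$$

### 3.2 DPO and Reweighting

Labels follow the Bradley–Terry model $\mathbb P(a\succ b)=\sigma(r(a)-r(b))$, where $\sigma$ is the logistic function. At temperature $\beta\ge0$, the value of $\pi$ under a reward $f$ is

$$V_f(\pi)=\langle\pi,f\rangle-\beta\,\mathrm{KL}(\pi\|m).$$

DPO supplies an implicit reward $\hat r$, which is a maximum-likelihood estimate of $r$ up to an additive constant. To deploy at $\beta=0$, one can use the implicit reward from any positive training temperature.

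For a penalty $\kappa\in(-\infty,\infty]^{\mathcal A}$ that is not identically infinite, define

$$\pi_\kappa[f](a)\propto m(a)\exp\big((f(a)-\kappa(a))/\beta\big).\tag{2}$$

At $\beta=0$, this is a point mass on a maximizer of $f-\kappa$, with ties broken in a fixed order. The rDPO policy is $\pi_\kappa[\hat r]$ for a deterministic $\kappa$.

We allow $\kappa$ to be random, and call it **label-free** if its law depends on neither $r$ nor $\hat r$. It is redrawn for each generation, so the deployed policy is

$$\hat\pi=\mathbb E\,\pi_\kappa[\hat r].$$

Values, including the KL term, always refer to this deployed policy.

## 4 Random-Walk DPO for Offline Learning

### 4.1 The Random-Walk Penalty

Let $(X_t)$ be the continuous-time Markov chain that starts from $X_0\sim m$ and jumps from $a$ to $b$ at rate $c_{ab}/m(a)$. It is stationary and reversible. For a pessimism level $\lambda>0$ and $\beta>0$, set

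$$\kappa(a)=-\beta\log\left(\frac1{m(a)}\int_0^\infty\frac\lambda\beta\,e^{-\lambda t/\beta}\,\mathbb I[X_t=a]\,dt\right).\tag{3}$$

At $\beta=0$, set $\kappa(a)=\lambda\tau_a$, where $\tau_a=\inf\{t\ge0:X_t=a\}$.

Substituting (3) into (2) gives a simple sampler. Draw a time $T$ with density proportional to $\exp((\hat r(X_t)-\lambda t)/\beta)$ and return $X_T$. Algorithm 1 does this up to a finite horizon.

**Algorithm 1: Random-Walk DPO**

> **Inputs:** implicit reward $\hat r$, reference $m$, temperature $\beta$, level $\lambda$, horizon $T_0$.
>
> 1. Run the walk until time $T_0$. Let it occupy $a_i$ during $[t_i,t_{i+1})$, with the last interval cut at $T_0$.
> 2. If $\beta>0$, draw $i$ with probability proportional to $e^{\hat r(a_i)/\beta}\,(e^{-\lambda t_i/\beta}-e^{-\lambda t_{i+1}/\beta})$.
> 3. If $\beta=0$, choose $i$ to maximize $\hat r(a_i)-\lambda t_i$.
>
> **Return:** $a_i$.

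### 4.2 Equivalence with the Laplacian Ellipsoid

We compare two optimal values:

$$\Psi_\lambda(f)=\mathbb E\max_\pi V_{f-\kappa}(\pi),\qquad \Phi_\lambda(f)=\max_\pi\{V_f(\pi)-\lambda R(\pi)\}.$$

The first charges each action separately. The second couples all actions through $L^\dagger$.

**Theorem 1 (Equivalence).** *For every graph, every full-support $m$, and all $\beta\ge0$, $\lambda>0$ and $f\in\mathbb R^{\mathcal A}$,*

$$\Phi_{8\lambda}(f)\ \le\ \Psi_\lambda(f)\ \le\ \Phi_{\lambda/32}(f).$$

The proof, in Appendix A.1, studies the optimal value as a function of the walk's starting point. Comparing the walk with its time reversal gives an exact formula for the energy of this function. We bound that energy by the derivative of $\Psi_\lambda$ in $\lambda$. Integrating the resulting inequality toward $\lambda=\infty$ gives the lower bound, and integrating it toward $\lambda=0$ gives the upper bound. The walk is never required to mix.

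**Theorem 2 (Single-policy guarantee).** *Let $\hat\pi_\lambda$ be the deployed policy under the random-walk penalty. For all $r,\hat r\in\mathbb R^{\mathcal A}$ and every policy $\pi$,*

$$V_r(\pi)-V_r(\hat\pi_\lambda)\le 9\left(\lambda R(\pi)+\frac{\mathcal E(\hat r-r)}{\lambda}\right).\tag{4}$$

To compare with ellipsoidal pessimism, let

$$U_\varepsilon=\max_\pi\{V_{\hat r}(\pi)-\varepsilon\sqrt{R(\pi)}\}.$$

This is the max–min value over rewards with $\mathcal E(\hat r-r)\le\varepsilon^2$, in the gauge $\langle m,r\rangle=\langle m,\hat r\rangle$.

**Corollary 3 (Ellipsoidal pessimism).** *For every $\varepsilon>0$,*

$$U_{16\varepsilon}\le\sup_{\lambda>0}\{\Psi_\lambda(\hat r)-8\varepsilon^2/\lambda\}\le U_\varepsilon .$$

*If $\lambda$ attains the supremum within $\eta$ and $\mathcal E(\hat r-r)\le\varepsilon^2$, then for all $\pi$ simultaneously,*

$$V_r(\pi)-V_r(\hat\pi_\lambda)\le17\varepsilon\sqrt{R(\pi)}+\eta .$$

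In the tabular setting of rDPO, $c_{ab}$ counts comparisons. For connected graphs and bounded rewards, $\varepsilon^2=O(A+\log(1/\delta))$ is valid with probability $1-\delta$ (Shah et al., 2016; Anonymous, n.d., Lemma 2). Corollary 3 turns the same confidence set into a bound involving neither $\max_a\kappa(a)$ nor $\lambda_2(L)$. The labels enter the penalty only through the scalar $\lambda$.

Theorem 1 also has consequences for reversible chains in general.

**Corollary 4.** *For the chain $(X_t)$, each quantity on the left lies between $1/32$ and $8$ times the quantity on the right.*

| Quantity | Equivalent expression |
|---|---|
| The mean penalty $\mathbb E\kappa(a)$ | $\lambda R(\delta_a)$ |
| $\inf\mathbb ET$ over random times $T\ge0$ with $X_T\sim\pi$, where $T$ may depend on the whole path and on extra randomness | $R(\pi)$ |
| The bias $\log\langle m,w\rangle-\mathbb E\log\int_0^\infty\lambda e^{-\lambda t}w(X_t)\,dt$, for $w>0$ | $\min_\pi\{\mathrm{KL}(\pi\Vert\pi_w)+\lambda R(\pi)\}$, where $\pi_w\propto mw$ |

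For uniform $m$ and a connected graph, $R(\delta_a)=L^\dagger_{aa}$. Our mean penalty therefore scales as the square of the rDPO radius. The last row determines the bias of discounted importance sampling along any finite stationary reversible chain. It is a Markov chain counterpart to the sample-size results of Chatterjee and Diaconis (2018).

### 4.3 Randomness and Graph Structure Are Necessary

**Proposition 5 (Deterministic penalties fail).** *Let $A$ be even, $m$ uniform, $c_{ab}=A^{-2}$, and $0<\beta\le1/3$. For every $\kappa\in\mathbb R^{\mathcal A}$ there are $r,\hat r\in[0,2]^{\mathcal A}$ and a policy $\pi$ with*

$$R(\pi)=1,\qquad \mathcal E(\hat r-r)\le8e^{-1/\beta}+4/A,\qquad V_r(\pi)-V_r(\pi_\kappa[\hat r])\ge1/2 .$$

On these instances, the right side of (4), with $\lambda$ tuned, tends to zero as $\beta\to0$ and $A\to\infty$.

Anonymous (n.d.) also proposes a box for general linear features, where the uncertainty need not be Laplacian. We can determine when any reweighting succeeds there.

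Let $\Sigma\neq0$ be positive semidefinite with $\Sigma\mathbf 1=0$, and define $\mathcal E_\Sigma$ and $R_\Sigma$ with $\Sigma$ in place of $L$. Let $K^*(\Sigma)$ be the infimum of all $K>0$ with the following property. For every $\lambda>0$, some label-free random penalty satisfies

$$V_r(\pi)-V_r(\hat\pi)\le K\big(\lambda R_\Sigma(\pi)+\mathcal E_\Sigma(\hat r-r)/\lambda\big)\quad\text{for all }r,\hat r,\pi.\tag{5}$$

Let $\Gamma(\Sigma)$ be the infimum of all $K>0$ such that $\Sigma/K\preceq L\preceq K\Sigma$ for some graph Laplacian $L$.

**Theorem 6 (Characterization).** *For every $\beta>0$ and every full-support $m$,*

$$\Gamma(\Sigma)/4\ \le\ K^*(\Sigma)\ \le\ 9\,\Gamma(\Sigma).$$

For example, take $\Sigma=vv^\top$ with $v=(1,1,-2)$. Its kernel contains $(1,-1,0)$, and the only Laplacian that annihilates this vector is zero. Hence $K^*(\Sigma)=\infty$, already with three actions.

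### 4.4 Finite-Sample Guarantees on Implicit Graphs

We now restore the prompt $s$.

**Assumption 7 (Data).** There are $n$ independent samples. Each has a prompt $s\sim\nu$, a pair $(a,b)\sim\mu_s$, and a Bradley–Terry label. The true reward lies in a finite class $\mathcal F$ of functions bounded in absolute value by $B$. The estimate $\hat r$ maximizes the likelihood over $\mathcal F$.

The pair law $\mu_s$ is arbitrary. It defines a graph at every prompt, including unseen ones, by

$$c_{ab}=\tfrac12(\mu_s(a,b)+\mu_s(b,a)).$$

Write $\mathcal E_s$, $R_s$ and $V_s$ for the energy, resistance and true value at $s$. Put $d(a)=\sum_bc_{ab}$, including $b=a$.

**Assumption 8 (Local access).** At a test prompt we can sample from $m$, evaluate $d(a)/m(a)$, and sample a neighbor $b$ of $a$ with probability $c_{ab}/d(a)$ when $d(a)>0$.

This suffices to simulate the walk: wait for an exponential time of rate $d(a)/m(a)$, then move to a sampled neighbor.

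We measure performance by

$$\mathrm{Gap}^+(\pi,\hat\pi)=\mathbb E_{s\sim\nu}\big[(V_s(\pi)-V_s(\hat\pi))_+\big].$$

Gains on some prompts cannot offset losses on others. In particular, under any test distribution with density at most $W$ relative to $\nu$, the ordinary value gap is at most $W\cdot\mathrm{Gap}^+$.

Let $\bar R(\pi)=\mathbb E_\nu R_s(\pi)$ and $\gamma=\sigma'(2B)$, and set

$$\varepsilon_n^2=\frac{5\log(|\mathcal F|/\delta)}{\gamma n}.$$

**Theorem 9.** *Under Assumption 7, with probability at least $1-\delta$, for all $\lambda>0$ and all $\pi$,*

$$\mathrm{Gap}^+(\pi,\hat\pi_\lambda)\le9\big(\lambda\bar R(\pi)+\varepsilon_n^2/\lambda\big).$$

*In particular, $\lambda=\varepsilon_n/\sqrt C$ gives $\mathrm{Gap}^+\le18\sqrt C\,\varepsilon_n$ for every $\pi$ with $\bar R(\pi)\le C$.*

*Under Assumption 8 as well, fix $\eta\in(0,1)$ and $T_0=(2B+\beta\log(1/\eta))/\lambda$. Algorithm 1 makes at most $1+T_0$ reward evaluations in expectation. Truncation adds at most $\eta(4B+\beta\log(e/\eta))$ to the bound, and adds nothing when $\beta=0$.*

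## 5 Examples and Lower Bounds

### 5.1 Three Comparison Designs

**Independent responses.** If $\mu_s=m\otimes m$, then $\mathcal E(h)=\mathrm{Var}_m(h)$ and $R(\pi)=\chi^2(\pi\|m)$. The walk draws fresh responses at unit rate.

**Shared prefixes.** Suppose responses have length $\ell$. The first is drawn from $m$. The second keeps its first $j$ tokens, with $j$ uniform on $\{0,\dots,\ell-1\}$, and regenerates the rest from $m$. Then $d=m$, and the walk repeats this editing step, so Assumption 8 needs only the reference model.

The editing kernel averages the conditional expectations given prefixes. It therefore has eigenvalue $1-k/\ell$ on martingale differences at token $k$, and

$$R(\pi)=\sum_{k=1}^{\ell}\frac\ell k\,(\chi_k^2-\chi_{k-1}^2),$$

where $\chi^2_k$ is the $\chi^2$-divergence between the length-$k$ prefix laws of $\pi$ and $m$.

**Disconnected designs.** Suppose responses are compared only within groups. Reward offsets between groups are then unidentified and $\lambda_2(L)=0$. The walk stays in its starting component, so $\hat\pi_\lambda$ keeps the reference mass of each component. Theorem 2 remains informative for every comparator that does the same.

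### 5.2 Lower Bounds

The rate in Theorem 9 cannot be improved on any graph.

**Proposition 10.** *Let $\beta=0$. Fix a pair law $\mu$, a reference $m$, and a policy $\pi$ with $0<R(\pi)<\infty$. Use them at each of $S$ equally likely prompts. For all sufficiently large $n$ there is a class with $|\mathcal F|=2^S$ and $B=1$ such that every learner has*

$$\mathbb E\,\mathrm{Gap}^+(\pi^\circ,\hat\pi)\ge\sqrt{R(\pi)S/(32n)}$$

*for some $r\in\mathcal F$ and some $\pi^\circ$ with $\bar R(\pi^\circ)\le R(\pi)$.*

Some access to the graph is also necessary.

**Proposition 11.** *Let $\beta=0$. For every $n$ there is a two-action problem with $B=1$ and $|\mathcal F|\le n+2$ for which the following holds. Every learner that sees the dataset, $\mathcal F$, $\nu$ and $m$, but has no other access to $(\mu_s)$, has*

$$\mathbb E\,\mathrm{Gap}^+(\pi^\circ,\hat\pi)\ge n^{-1/3}/26$$

*for some $(\mu_s)$, some $r\in\mathcal F$, and some $\pi^\circ$ with $\bar R(\pi^\circ)\le1$.*

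On the same instances, Algorithm 1 achieves $O(\sqrt{\log(n+2)/n})$. Proposition 11 applies to max–min pessimism, ensembles and gradient-variance proxies whenever they are computed from those inputs alone.

## 6 Conclusion

Reweighting DPO action by action can match the Laplacian ellipsoid up to a universal constant. A label-free penalty with this property must be random, and one walk on the comparison graph supplies it. At positive temperature, this property characterizes Laplacian uncertainty up to spectral equivalence.

## Limitations

The method needs to sample comparison partners at test time, which may be impossible for third-party datasets. The statistical bound assumes realizability and exact likelihood maximization, and $1/\gamma$ grows exponentially in $B$. Resistance gives no credit for extrapolation by the reward class, so class-dependent coverage coefficients can be smaller. The statistical lower bounds concern $\mathrm{Gap}^+$ at $\beta=0$. We have not optimized the constants or run experiments.

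## References

J. Abernethy, C. Lee, A. Sinha, and A. Tewari. 2014. Online linear optimization via smoothing. *COLT*.

D. Aldous and J. Fill. 2002. *Reversible Markov Chains and Random Walks on Graphs*. Monograph.

Anonymous. n.d. Robust direct preference optimization is effective in offline learning. ACL submission.

A. Barla, E. Nevali, L. Viano, and V. Cevher. 2026. Provably avoiding over-optimization in direct preference optimization without knowing the data distribution. arXiv:2602.06239.

S. Chatterjee and P. Diaconis. 2018. The sample size required in importance sampling. *Annals of Applied Probability*.

J. Hofbauer and W. Sandholm. 2002. On the global convergence of stochastic fictitious play. *Econometrica*.

A. Huang, W. Zhan, T. Xie, J. Lee, W. Sun, A. Krishnamurthy, and D. Foster. 2025a. Correcting the mythos of KL-regularization. *ICLR*.

A. Huang, A. Block, Q. Liu, N. Jiang, A. Krishnamurthy, and D. Foster. 2025b. Is best-of-N the best of them? arXiv:2503.21878.

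Y. Jin, Z. Yang, and Z. Wang. 2021. Is pessimism provably efficient for offline RL? *ICML*.

C. Kipnis and S. R. S. Varadhan. 1986. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Communications in Mathematical Physics*.

C. T. Li and A. El Gamal. 2018. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*.

G. Li, C. Ma, and N. Srebro. 2022. Pessimism for offline linear contextual bandits using $\ell_p$ confidence sets. *NeurIPS*.

Z. Liu et al. 2024. Provably mitigating overoptimization in RLHF: Your SFT loss is implicitly an adversarial regularizer. *NeurIPS*.

L. Lovász and P. Winkler. 1995. Efficient stopping rules for Markov chains. *STOC*.

T. Lyons and W. Zheng. 1988. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*.

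V. Maz'ya. 2011. *Sobolev Spaces*, second edition. Springer.

D. McFadden. 1981. Econometric models of probabilistic choice. In *Structural Analysis of Discrete Data with Econometric Applications*.

S. Negahban, S. Oh, and D. Shah. 2017. Rank Centrality: Ranking from pairwise comparisons. *Operations Research*.

R. Rafailov et al. 2023. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*.

S. Robertson, Z. Wan, and A. Cloninger. 2024. Resistance distance and linearized optimal transport on graphs. arXiv:2404.15261.

N. Shah et al. 2016. Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence. *JMLR*.

C. M. Verdun et al. 2025. Soft best-of-n sampling for model alignment. Preprint.

Y. Yang and C. Ma. 2026. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.

W. Zhan, M. Uehara, N. Kallus, J. Lee, and W. Sun. 2024. Provable offline preference-based reinforcement learning. *ICLR*.

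Y. Zhang, A. Belloni, E. Fang, J. Lu, and X. Xu. 2025. Fisher random walk: Automatic debiasing contextual preference inference for large language model evaluation. arXiv:2509.05852.

B. Zhu, M. Jordan, and J. Jiao. 2023. Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. *ICML*.

## A Theoretical Results

### A.1 Forward and Backward Averages

Assume first that $\beta>0$. Put $\theta=f/\beta$, $w=e^\theta$ and $\alpha=\lambda/\beta$, and write

$$F(\pi)=\langle\pi,\theta\rangle-\mathrm{KL}(\pi\|m).$$

Extend the stationary chain to all $t\in\mathbb R$ and define

$$Y_t^\pm=\int_0^\infty\alpha e^{-\alpha s}w(X_{t\pm s})\,ds,\qquad u_t=\log Y_t^+,\qquad v_t=\log Y_t^-,\qquad D_t=u_t-v_t .$$

Let $G(\alpha)=\mathbb Eu_0$. By (3), $\Psi_\lambda(f)=\beta G(\alpha)$.

The processes $Y^\pm$ take values in $[\min w,\max w]$ and are Lipschitz in $t$. Almost everywhere,

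$$\dot u_t=\alpha\big(1-w(X_t)/Y_t^+\big),\qquad \dot v_t=\alpha\big(w(X_t)/Y_t^--1\big).\tag{6}$$

We use two facts repeatedly.

- **(S) Stationarity.** If $Z_t$ is a bounded, uniformly Lipschitz, stationary functional of the path, then $\mathbb E\dot Z_0=\mathbb E[Z_1-Z_0]=0$.
- **(R) Reversibility.** Given $X_0$, the variables $Y_0^+$ and $Y_0^-$ are independent and identically distributed. In particular, $D_0$ is symmetric.

Define

$$z(a)=\mathbb E[u_0\mid X_0=a],\qquad p(a)=m(a)\,w(a)\,\mathbb E[1/Y_0^+\mid X_0=a].$$

Both depend on $\alpha$, and $\langle m,z\rangle=G(\alpha)$.

**Lemma 12.** *The vector $p$ is a probability distribution, and*

$$\text{(i) }Lz=\alpha(p-m),\qquad\text{(ii) }F(\pi)\le\langle\pi,z\rangle\text{ for all }\pi,\qquad\text{(iii) }G(\alpha)\le F(p).$$

*Proof.* The generator is $Q=-\mathrm{diag}(m)^{-1}L$. By the Markov property, $\mathbb E[u_t\mid X_0=a]=(e^{tQ}z)(a)$ for $t\ge0$. Differentiating at zero and using (6) gives $Qz=\alpha(1-p/m)$, which is (i). Summing (i) over actions shows that the positive vector $p$ has total mass one.

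By Jensen's inequality, $p(a)/m(a)\ge e^{\theta(a)-z(a)}$. Hence $F(\pi)\le\langle\pi,z\rangle-\mathrm{KL}(\pi\|p)$, which gives (ii).

Let $\xi=w(X_0)/Y_0^-$. Then $v_0=\theta(X_0)-\log\xi$, and (R) gives $\mathbb E[\xi\mid X_0=a]=p(a)/m(a)$. Applying (S) to $v_t^2$ gives $\mathbb E[(\xi-1)v_0]=0$. Therefore

$$G(\alpha)=\mathbb E[\xi v_0]=\langle p,\theta\rangle-\mathbb E[\xi\log\xi]\le\langle p,\theta\rangle-\mathrm{KL}(p\|m),$$

by Jensen's inequality conditional on $X_0$. ∎

**Lemma 13 (Energy identity).** $\mathcal E(z)=\alpha\,\mathbb E[D_0\tanh(D_0/2)]$.

*Proof.* By Lemma 12(i), (6) and (R),

$$\mathcal E(z)=\alpha\langle p-m,z\rangle=\mathbb E[\dot v_0u_0]=\mathbb E[\dot v_0D_0].$$

The last step uses $\mathbb E[\dot v_0v_0]=0$. From (6) we also have $Y^+\dot u+Y^-\dot v=\alpha(Y^+-Y^-)$. Dividing by $Y^++Y^-$ gives

$$\dot v=\alpha\tanh(D/2)-\sigma(D)\dot D .$$

Multiply by $D$ and take expectations. The term $D\sigma(D)\dot D$ is the time derivative of $\int_0^{D_t}y\sigma(y)\,dy$, so it has mean zero by (S). ∎

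**Lemma 14 (Differential inequality).** *The function $G$ is continuously differentiable, and* $\mathcal E(z)\le-8\alpha^2G'(\alpha)$.

*Proof.* **Step 1: a formula for $G'$.** Since $w$ is bounded above and away from zero, we may differentiate under the integrals. This gives

$$-\alpha\,\partial_\alpha Y_0^+=\int_0^\infty\alpha e^{-\alpha s}Y_s^+\,ds-Y_0^+ .$$

Define

$$N_t=\int_0^\infty\frac{\alpha e^{-\alpha s}}{Y^+_{t-s}}\,ds,\qquad\zeta=Y_0^+N_0 .$$

Stationarity gives $\mathbb E[Y_s^+/Y_0^+]=\mathbb E[Y_0^+/Y_{-s}^+]$, so $-\alpha G'(\alpha)=\mathbb E\zeta-1$.

Also $\dot N=\alpha(1/Y^+-N)$. Applying (S) to $\log N_t$ gives $\mathbb E[1/\zeta]=1$. Consequently,

$$-\alpha G'(\alpha)=\mathbb E\,\frac{(\zeta-1)^2}{\zeta}.\tag{7}$$

**Step 2: a pathwise bound.** Put $x=D_0/2$. We claim that $\zeta\ge1+x$ whenever $x\ge0$.

Let $y(s)=Y^+_{-s/\alpha}/Y_0^+$ for $s\ge0$. Then

$$y(s)\ge e^{-s},\qquad\int_0^\infty e^{-s}y(s)\,ds=\frac{1+e^{-2x}}2,\qquad\zeta=\int_0^\infty\frac{e^{-s}}{y(s)}\,ds .$$

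The first relation follows by dropping negative times from the integral that defines $Y^+_{-s/\alpha}$. The second follows from Fubini's theorem, which gives

$$\int_0^\infty\alpha e^{-\alpha s}Y^+_{-s}\,ds=\int_{\mathbb R}\frac\alpha2e^{-\alpha|t|}w(X_t)\,dt=\frac{Y_0^++Y_0^-}{2}.$$

On $[e^{-s},\infty)$, the function $y\mapsto1/y+e^{2x}y$ is minimized at $\max(e^{-s},e^{-x})$. Integrating against $e^{-s}ds$ yields

$$\zeta+\frac{e^{2x}+1}2\ \ge\ \int_0^x(1+e^{2x-2s})\,ds+\int_x^\infty2e^{x-s}\,ds\ =\ x+\frac{e^{2x}-1}2+2 .$$

This proves the claim.

**Step 3: conclusion.** For $x\ge0$ we have $\tanh x\le\min(x,1)\le2x/(1+x)$. The function $(\zeta-1)^2/\zeta$ is nonnegative, and it increases on $[1,\infty)$. By Lemma 13 and the symmetry of $x$,

$$\mathcal E(z)=4\alpha\,\mathbb E[x\tanh x;\,x>0]\le8\alpha\,\mathbb E\Big[\frac{x^2}{1+x};\,x>0\Big]\le8\alpha\,\mathbb E\,\frac{(\zeta-1)^2}\zeta .$$

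Now apply (7). ∎

**Proof of Theorem 1.** Keep $\theta$ fixed, let $\alpha$ vary, and put $\alpha_0=\lambda/\beta$. By (7), $G$ is nonincreasing.

*Lower bound.* Fix $\pi$ with $R=R(\pi)<\infty$, and let $g(\alpha)=F(\pi)-G(\alpha)$. Lemma 12(ii), (1) and Lemma 14 give

$$g(\alpha)\le\langle\pi-m,z\rangle\le\sqrt{8R\,\alpha^2g'(\alpha)} .$$

Suppose $g(\alpha_0)>0$. Then $R>0$ and $g>0$ on $[\alpha_0,\infty)$, so

$$\frac1{g(\alpha_0)}\ge\int_{\alpha_0}^\infty\frac{g'}{g^2}\,d\alpha\ge\int_{\alpha_0}^\infty\frac{d\alpha}{8R\alpha^2}=\frac1{8R\alpha_0}.$$

In every case, therefore, $G(\alpha_0)\ge F(\pi)-8\alpha_0R(\pi)$. Multiply by $\beta$ and maximize over $\pi$.

*Upper bound.* Fix $h\in\mathbb R^{\mathcal A}$ and let

$$b(\alpha)=G(\alpha)-\max_\pi\{F(\pi)-\langle\pi-m,h\rangle\}.$$

Taking $\pi=p$ and using Lemma 12(iii), Lemma 12(i) and Lemma 14 gives

$$b(\alpha)\le\langle p-m,h\rangle=\frac{h^\top Lz}\alpha\le\sqrt{-8\,\mathcal E(h)\,b'(\alpha)} .$$

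Suppose $b(\alpha_0)>0$. Then $\mathcal E(h)>0$ and $b>0$ on $(0,\alpha_0]$, so

$$\frac1{b(\alpha_0)}\ge\int_0^{\alpha_0}\frac{-b'}{b^2}\,d\alpha\ge\frac{\alpha_0}{8\mathcal E(h)} .$$

In every case, $b(\alpha_0)\le8\mathcal E(h)/\alpha_0$. Hence

$$G(\alpha_0)\le\inf_h\max_\pi\Big\{F(\pi)-\langle\pi-m,h\rangle+\frac{8\mathcal E(h)}{\alpha_0}\Big\}=\max_\pi\Big\{F(\pi)-\frac{\alpha_0}{32}R(\pi)\Big\}.$$

Sion's minimax theorem justifies the exchange: the expression is continuous, concave on the compact simplex, and convex in $h$. Multiply by $\beta$.

*Zero temperature.* The random variable

$$\beta\log\int_0^\infty\frac\lambda\beta\, e^{(f(X_t)-\lambda t)/\beta}dt$$

lies in $[\min f,\max f]$. Paths are right-continuous and piecewise constant, so it converges to $\max_a\{f(a)-\lambda\tau_a\}$ as $\beta\downarrow0$. By bounded convergence, $\Psi_\lambda$ converges to its value at $\beta=0$. The same holds for $\Phi_\lambda$, since $\mathrm{KL}(\cdot\|m)$ is bounded. ∎

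### A.2 Policy Guarantees

**Proof of Theorem 2.** For each path, $\pi_\kappa[\hat r]$ is a subgradient of $f\mapsto\max_\pi V_{f-\kappa}(\pi)$ at $\hat r$. Taking expectations shows that $\hat\pi_\lambda\in\partial\Psi_\lambda(\hat r)$.

The function $\Phi_{\lambda/32}$ is the convex conjugate of the closed convex function $\beta\,\mathrm{KL}(\cdot\|m)+\lambda R/32$ on the simplex. Conjugation reverses order, so Theorem 1 gives

$$\langle\hat\pi_\lambda,\hat r\rangle-\Psi_\lambda(\hat r)=\Psi_\lambda^*(\hat\pi_\lambda)\ge\beta\,\mathrm{KL}(\hat\pi_\lambda\|m)+\lambda R(\hat\pi_\lambda)/32 .$$

Together with the other half of Theorem 1, this yields

$$V_{\hat r}(\hat\pi_\lambda)-\frac{\lambda}{32}R(\hat\pi_\lambda)\ \ge\ \Psi_\lambda(\hat r)\ \ge\ V_{\hat r}(\pi)-8\lambda R(\pi).\tag{8}$$

Let $e=\hat r-r$. Adding a constant to $r$ changes neither side of (4), so assume $\langle m,e\rangle=0$. By (1) and (8),

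$$V_r(\hat\pi_\lambda)\ge\Psi_\lambda(\hat r)+\frac\lambda{32}R(\hat\pi_\lambda)-\sqrt{R(\hat\pi_\lambda)\mathcal E(e)}\ \ge\ \Psi_\lambda(\hat r)-\frac{8\mathcal E(e)}\lambda .\tag{9}$$

For $R(\pi)<\infty$, the same two inequalities give

$$V_r(\pi)\le\Psi_\lambda(\hat r)+8\lambda R(\pi)+\sqrt{R(\pi)\mathcal E(e)}.$$

Subtract (9) and use $2\sqrt{R\mathcal E}\le\lambda R+\mathcal E/\lambda$. ∎

**Proof of Corollary 3.** The first claim follows from Theorem 1 and the identities

$$\inf_\lambda\Big(8\lambda R+\frac{8\varepsilon^2}\lambda\Big)=16\varepsilon\sqrt R,\qquad\inf_\lambda\Big(\frac{\lambda R}{32}+\frac{8\varepsilon^2}\lambda\Big)=\varepsilon\sqrt R .$$

In the gauge $\langle m,e\rangle=0$, (9) and (1) then give

$$V_r(\hat\pi_\lambda)\ge U_{16\varepsilon}-\eta\ge V_r(\pi)-17\varepsilon\sqrt{R(\pi)}-\eta.\qquad∎$$

**Proof of Corollary 4.** For the first row, let $f$ equal $0$ at $a$ and $-t$ elsewhere, and let $t\to\infty$. By monotone convergence, $\Psi_\lambda(f)\downarrow\beta\log m(a)-\mathbb E\kappa(a)$. By compactness and lower semicontinuity of $R$, $\Phi_\lambda(f)\downarrow\beta\log m(a)-\lambda R(\delta_a)$. Apply Theorem 1.

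For the second row, call the infimum $\mathcal T(\pi)$. It suffices to select an action and take its first hitting time. Thus $\mathcal T(\pi)$ is the minimum of $\mathbb E\sum_aq_a\tau_a$ over path-dependent distributions $q$ with $\mathbb Eq=\pi$.

The set of all path-dependent distributions is convex and weakly compact in $L^2$, and the cost is convex and lower semicontinuous. Hence $\mathcal T$ is closed and convex. Its conjugate is $\Psi_1$ at $\beta=0$. Conjugating Theorem 1 gives $R/32\le\mathcal T\le8R$.

For the third row, take $\beta=1$ and $f=\log w$. Then $V_f(\pi)=\log\langle m,w\rangle-\mathrm{KL}(\pi\|\pi_w)$. Apply Theorem 1 and the nonnegativity of both KL and $R$. ∎

### A.3 Necessity

**Proof of Proposition 5.** Order the actions by increasing $\kappa$. Let $I$ consist of the first $k=\lceil2Ae^{-1/\beta}\rceil$ actions and $J$ of the last $A/2$. Since $\beta\le1/3$, we have $k\le A/2$.

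Set $r=\mathbb I_J$ and $\hat r=r+2\,\mathbb I_I$, and let $\pi$ be uniform on $J$. Here $\mathcal E=\mathrm{Var}_m$, so $R(\pi)=1$ and $\mathcal E(\hat r-r)\le4k/A$. By the ordering,

$$\frac{\pi_\kappa[\hat r](J)}{\pi_\kappa[\hat r](I)}\le\frac{(A/2)e^{1/\beta}}{ke^{2/\beta}}\le\frac14 .$$

Therefore $V_r(\pi_\kappa[\hat r])\le1/5$, while $V_r(\pi)=1-\beta\log2>3/4$. ∎

**Proof of Theorem 6.** If $\Sigma/K\preceq L\preceq K\Sigma$, then $R\le KR_\Sigma$ and $\mathcal E\le K\mathcal E_\Sigma$. Theorem 2 gives $K^*\le9\Gamma$.

Conversely, suppose (5) holds with constant $K$ at level $\lambda$. Write $\hat\pi[f]=\mathbb E\pi_\kappa[f]$. Taking $r=\hat r=0$ and $\pi=m$ gives $\beta\,\mathrm{KL}(\hat\pi[0]\|m)\le0$, so $\hat\pi[0]=m$.

Let $q=\pi_\kappa[0]$. The derivatives of the softmax map are uniformly bounded, so as $t\to0$,

$$\hat\pi[tf]=m+tM_\lambda f+O(t^2),\qquad M_\lambda=\beta^{-1}\mathbb E[\mathrm{diag}(q)-qq^\top].$$

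The matrix $M_\lambda$ is a graph Laplacian, with weights $\mathbb E[q_aq_b]/\beta$.

First apply (5) with $\hat r=tf$, $r=-tf$ and $\pi=m$. Its left side is at least $t^2f^\top M_\lambda f+O(t^3)$. Hence $\lambda M_\lambda\preceq4K\Sigma$.

Next take $r=\hat r=tf$ and $\pi=m+t\Sigma f/(2K\lambda)$, which is a distribution for small $t$. Its resistance is $t^2f^\top\Sigma f/(2K\lambda)^2$. Use $\mathrm{KL}(\pi\|m)\le\chi^2(\pi\|m)$ and $\mathrm{KL}(\hat\pi\|m)\ge0$, and compare terms of order $t^2$ in (5). This gives

$$\lambda f^\top M_\lambda f\ge\frac{f^\top\Sigma f}{4K}-\frac{\beta}{4K^2\lambda}\sum_a\frac{(\Sigma f)_a^2}{m(a)} .$$

The Laplacians $\lambda M_\lambda$ are bounded, and the cone of Laplacians is closed. Any subsequential limit $L$ as $\lambda\to\infty$ therefore satisfies $\Sigma/(4K)\preceq L\preceq4K\Sigma$. Thus $\Gamma\le4K$. ∎

### A.4 Finite-Sample Bounds

**Proof of Theorem 9.** *Estimation.* We use the standard Hellinger argument for maximum likelihood. Put $\phi=\arcsin\sqrt\sigma$. On $[-2B,2B]$ we have $\phi'=\sqrt{\sigma'}/2\ge\sqrt\gamma/2$.

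The Hellinger affinity between Bernoulli laws with logits $x,y$ in this interval is $\cos(\phi(x)-\phi(y))$. Since $1-\cos t\ge0.4t^2$ for angles up to a right angle, the affinity is at most $1-\gamma(x-y)^2/10$.

We also have $\mathbb E_{\mu_s}(h(a)-h(b))^2=2\mathcal E_s(h)$. Apply Markov's inequality to the square root of the likelihood ratio. A fixed $f\in\mathcal F$ has likelihood at least that of $r$ with probability at most

$$\exp\big(-n\gamma\,\mathbb E_\nu\mathcal E_s(f-r)/5\big).$$

A union bound gives $\mathbb E_\nu\mathcal E_s(\hat r-r)\le\varepsilon_n^2$ with probability at least $1-\delta$.

The right side of (4) is nonnegative, so it also bounds the positive part of the left side. Averaging over prompts proves the first claim. Integrating the tail bound gives the same claim in expectation, with $\log|\mathcal F|+1$ in place of $\log(|\mathcal F|/\delta)$.

*Cost.* By stationarity, the expected number of moves before $T_0$ is $T_0\sum_am(a)\,d(a)/m(a)=T_0$.

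*Truncation.* If $\beta=0$, an action first reached after $T_0$ scores below $-B$ and cannot be selected.

If $\beta>0$, the part of the integral $\int(\lambda/\beta)e^{(\hat r(X_t)-\lambda t)/\beta}dt$ beyond $T_0$ is at most $\eta e^{-B/\beta}$. The whole integral is at least $e^{-B/\beta}$. The output law $\tilde\pi$ of Algorithm 1 therefore satisfies

$$\hat\pi_\lambda=(1-\eta)\tilde\pi+\eta\pi'$$

for some distribution $\pi'$. The entropy of this mixture exceeds the average entropy of its components by at most $\eta\log(e/\eta)$. Hence

$$V_s(\hat\pi_\lambda)\le(1-\eta)V_s(\tilde\pi)+\eta B+\beta\eta\log(e/\eta).$$

By stationarity, $\tilde\pi\le e^{2B/\beta}m$, so $V_s(\tilde\pi)\ge-3B$. The claim follows. ∎

### A.5 Statistical Lower Bounds

**Proof of Proposition 10.** Write $R=R(\pi)$ and $h=L^\dagger(\pi-m)$, so that $\mathcal E(h)=\langle\pi-m,h\rangle=R$. Let $t=\sqrt{S/(2nR)}$. For $\omega\in\{\pm1\}^S$, define $r_\omega(s,\cdot)=\omega_sth$. These rewards are bounded by 1 for large $n$.

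Let $\pi^\circ$ equal $\pi$ where $\omega_s=1$ and $m$ elsewhere. Put $x_s=\langle\hat\pi(\cdot|s)-m,h\rangle$. The loss at $s$ is $t(R-x_s)_+$ if $\omega_s=1$, and $t(x_s)_+$ otherwise. These two losses sum to at least $tR$.

The KL divergence between Bernoulli laws with logits $x,y$ is at most $(x-y)^2/8$. Flipping $\omega_s$ therefore changes the law of the data by at most $(n/S)t^2R=1/2$ in KL. By Pinsker's inequality, the change in total variation is at most $1/2$.

Averaged over a uniform $\omega$, the expected loss at each prompt is thus at least $tR/4=\sqrt{RS/(32n)}$. ∎

**Proof of Proposition 11.** Let $k=\lceil(4n)^{1/3}\rceil$ and $M=16nk$. Let $\nu$ be uniform on $k$ groups of $M$ prompts each, and let $m$ be uniform on $\{0,1\}$.

For $j=0,\dots,k$, set $f_j(s,0)=0$. Set $f_j(s,1)=-1$ on group $j$ and $f_j(s,1)=1$ elsewhere. There is no group $0$.

In each group, declare a uniformly random set of $M/k$ prompts to be covered. At a covered prompt the pair is $(0,1)$ with probability $1/k$. In all other cases it is $(0,0)$.

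Under $f_0$, the comparator plays action 1 on covered prompts and $m$ elsewhere. It has $R_s=k/2$ on covered prompts, so $\bar R=1/2$. Under $f_j$ with $j\ge1$, the comparator is $m$. Let $\ell_j$ be the expected $\mathrm{Gap}^+$ under $f_j$, averaged over the covered sets. Put $x_s=\hat\pi(1|s)$ for a fresh $s\sim\nu$.

The fresh prompt appears in the data with probability at most $n/(kM)$. If it does not appear, its conditional probability of being covered is at least $1/k-n/M$. Hence

$$\ell_0\ge\frac1k\,\mathbb E_0[1-x_s]-\frac{2n}M=\frac1k\Big(\mathbb E_0[1-x_s]-\frac18\Big).$$

The datasets under $f_0$ and $f_j$ can be coupled to agree unless the pair $(0,1)$ is drawn in group $j$. That event has probability at most $n/k^3\le1/4$. Under $f_j$, the loss on group $j$ is $(x_s-1/2)_+$, which is at most $1/2$. Therefore

$$\frac1k\sum_{j=1}^k\ell_j\ge\frac1k\Big(\mathbb E_0\big[(x_s-\tfrac12)_+\big]-\frac18\Big).$$

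Since $1-x+(x-1/2)_+\ge1/2$, the two bounds sum to at least $1/(4k)$. Some $j$ and some choice of covered sets therefore give an expected loss of at least $1/(8k)\ge n^{-1/3}/26$. ∎
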